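\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\wt}{\widetilde{\boldsymbol{w}}}
\newcommand{\ub}{\bar{\boldsymbol{u}}}
\newcommand{\sh}{\widehat{\boldsymbol{\sigma}}}
\newcommand{\vc}{\mathrm{vec}}

\begin{document}

\title{A Short Proof of the Performance Formulas for Diffusion Estimation With Missing Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Survey data often lead to regression models in which some entries of the regressors have been replaced by noise. Gholami, Jansson, Str\"om, and Sayed proposed a diffusion strategy for such data. Under long-term approximations on an estimated noise variance, they derived a condition for asymptotic unbiasedness and formulas for the mean-square deviation. In this work, we give a short proof of these results. We measure the second-moment matrix of the error by its largest entry. A single inequality then yields mean-square stability, the existence of a steady state, and the formulas. It also bounds their error explicitly, to second order in the step-size and uniformly over all combination matrices. Two examples show that this order is sharp and that a hypothesis on the variance estimate cannot be omitted.
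\end{abstract}

\section{Introduction}

Respondents to a survey may skip a question or answer it falsely, and the analyst may not know which answers were affected. A least-squares fit to such records is generally biased. When the missing positions are known, a single learner can remove the bias by correcting its stochastic gradients \cite{MaNeedell,Sportisse}. For unknown positions and a network of learners, Gholami \emph{et al.}~\cite{GJSS} extended a construction for noisy regressors \cite{ACS} and obtained the modified adapt-then-combine (mATC) strategy. Their main result has two parts: a range of step-sizes over which mATC is asymptotically unbiased, and expressions for its steady-state mean-square deviation (MSD) at small step-sizes.

There are two usual routes to such expressions. The first expands a weighted error norm and discards the terms of the transition matrix that are quadratic in the step-sizes \cite{GJSS,AC,SayedDiff}. The truncated equation must then be inverted. Since the inverse grows as the step-sizes shrink, the truncation needs a justification, which is not given in \cite{GJSS,AC}. The second route controls the remainder by separating the agreement among the agents from their disagreement. For primitive combination matrices, this is done in \cite{ChenSayedII,SayedBook} with a Jordan decomposition and fourth-order moments of the error. For least-mean-squares (LMS) networks, the remainder in \cite{ChenSayedII} is $O(\mu^{3/2})$, where $\mu$ is the largest step-size. For symmetric combination matrices, the recent work \cite{VMD} constructs the stationary law of the iterates and expands its moments. These analyses cover general convex costs, which we do not attempt.

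In this work, we prove both parts of the result of \cite{GJSS} (Theorems~\ref{th:mean} and~\ref{th:msd}) with no spectral information about the network, no fourth-order moments of the error, and no stationary law. The regression covariances in \cite{GJSS} are diagonal. Hence, to first order, adaptation shrinks each entry of the second-moment matrix of the error, while combination averages the entries. This observation is inequality \eqref{eq:key}, and the mean-square analysis consists of applying it three times. The remainder is $O(\mu^2)$, with a constant that depends neither on the combination matrix nor on the ratios of the step-sizes.

Maximum norms have been used for diffusion before. Our mean analysis is the standard one based on the block maximum norm \cite{TYS,SayedDiff}. The closest mean-square argument is that of Chen and Sayed \cite{ChenSayed12}, who bound the largest of the individual mean-square errors to prove stability, and then evaluate the steady state by approximation. We apply the norm to the cross-correlations as well, which lets us compare the exact and truncated equations. For a single learner, second-moment recursions are classical \cite{FW}, and the device of inserting a crude bound into the stationary equation appears in \cite{Jain}.

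When the variance of the replacement noise is known, our theorems need only the data model. When it is estimated, they are conditional, as is the result of \cite{GJSS}. Our hypothesis follows from the long-term approximations made there, and Theorem~\ref{th:robust} covers the case where these hold only up to a tolerance. We do not claim that the particular estimator of \cite{GJSS} satisfies them. In fact, Sec.~\ref{sec:counter} shows that the unconditional statement for that estimator is false.

\textbf{Notation.} Random quantities are in boldface, $*$ denotes conjugate transposition, and $\|x\|_\Sigma^2=x^*\Sigma x$. The operator $\vc$ stacks columns. For a vector or a matrix, $|X|$ is the \emph{largest modulus of an entry}. In this norm, the Cauchy--Schwarz inequality gives $|\E\bs{x}\bs{y}^*|^2\le|\E\bs{x}\bs{x}^*|\,|\E\bs{y}\bs{y}^*|$.

\section{Problem Statement}

Each of $N$ agents wishes to estimate a vector $w^o$ of length $M$. At time $i\ge1$, agent $k$ observes the scalar $\bs{d}_k(i)$ and the row vector $\ub_{k,i}$ given by
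\begin{align}
\bs{d}_k(i)&=\bs{u}_{k,i}w^o+\bs{v}_k(i),\\
\ub_{k,i}&=\bs{u}_{k,i}(I_M-\bs{F}_{k,i})+\bs{\xi}_{k,i}\bs{F}_{k,i}.
\end{align}
The diagonal matrix $\bs{F}_{k,i}$ marks the missing positions. Each of its diagonal entries is one with probability $p<1$ and zero otherwise.

\begin{assumption}\label{as:data}
The variables $\bs{u}_{k,i}$, $\bs{\xi}_{k,i}$, $\bs{v}_k(i)$ and the diagonal entries of $\bs{F}_{k,i}$ are mutually independent over all $k$ and $i$. The first three have zero mean and covariances $R_{u,k}>0$, $\sigma_{\xi,k}^2I_M$, and $\sigma_{v,k}^2$. The fourth-order moments of $\bs{u}_{k,i}$ and $\bs{\xi}_{k,i}$ are finite, and their moments up to that order do not vary with $i$.
\end{assumption}

\begin{assumption}\label{as:diag}
Every $R_{u,k}$ is diagonal.
\end{assumption}

\begin{remark}
This is the model of \cite{GJSS}. Temporal whiteness is used there in the sense of independence, and the fourth-order moments enter there through the matrix $\mc{Z}$ in \eqref{eq:Z} below.
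\end{remark}

Since $\bs{F}_{k,i}^2=\bs{F}_{k,i}$ and diagonal matrices commute,
\begin{equation}\label{eq:moments}
R_{\bar u,k}\triangleq\E\,\ub_{k,i}^*\ub_{k,i}=(1-p)R_{u,k}+p\sigma_{\xi,k}^2I_M,\qquad
\E\,\ub_{k,i}^*\bs{d}_k(i)=(1-p)R_{u,k}w^o.
\end{equation}
The bias of least squares is thus caused by the term $p\sigma_{\xi,k}^2I_M$.

\section{Adaptive Distributed Strategy}

The mATC strategy \cite{GJSS} compensates for this term. Starting from deterministic initial values, it computes
\begin{align}
\bs{e}_k(i)&=\bs{d}_k(i)-\ub_{k,i}\bs{w}_{k,i-1},\label{eq:alg1}\\
\bs{\phi}_{k,i}&=\big(1+\mu_kp\,\sh_{\xi,k}^2(i-1)\big)\bs{w}_{k,i-1}+\mu_k\ub_{k,i}^*\bs{e}_k(i),\label{eq:alg2}\\
\bs{w}_{k,i}&=\textstyle\sum_{\ell}A(\ell,k)\bs{\phi}_{\ell,i}.\label{eq:alg3}
\end{align}
The step-sizes $\mu_k$ are positive. The matrix $A$ is nonnegative and its columns sum to one; we use nothing else about the network. The real number $\sh_{\xi,k}^2(i)$ is either the true variance $\sigma_{\xi,k}^2$ or any estimate of it formed from the data up to time $i$.

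\subsection{Estimation of Regularization Parameter}

Given an estimate $\widehat p\notin\{0,1/2\}$ of $p$ and constants $\alpha_1,\alpha_2,\alpha_3\in(0,1)$, the choice proposed in \cite{GJSS} is
\begin{align}
\widehat{\bs{R}}_k(i)&=(1-\alpha_1)\widehat{\bs{R}}_k(i-1)+\alpha_1(\ub_{k,i}^*\ub_{k,i})\odot I_M,\label{eq:f1}\\
\sh_{e,k}(i)&=(1-\alpha_2)\sh_{e,k}(i-1)+\alpha_2|\bs{e}_k(i)|^2,\label{eq:f2}\\
\bs{g}_k(i)&=\frac{(1-\widehat p)\,\sh_{e,k}(i)-\widehat p\,\|\bs{w}_{k,i-1}\|^2_{\widehat{\bs{R}}_k(i)}}{\widehat p(1-2\widehat p)\|\bs{w}_{k,i-1}\|^2},\label{eq:f3}\\
\sh_{\xi,k}^2(i)&=(1-\alpha_3)\sh_{\xi,k}^2(i-1)+\alpha_3\bs{g}_k(i),\label{eq:f4}
\end{align}
where $\odot$ is the entrywise product. To see the motivation, take $\widehat p=p$ and freeze $\bs{w}_{k,i-1}$ at $w^o\neq0$. The filters are then linear, $\E|\bs{e}_k(i)|^2=\sigma_{v,k}^2+p\|w^o\|^2_{R_{u,k}}+p\sigma_{\xi,k}^2\|w^o\|^2$, and \eqref{eq:moments} gives
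\[
\E\,\sh_{\xi,k}^2(i)\to\sigma_{\xi,k}^2+\frac{(1-p)\sigma_{v,k}^2}{p(1-2p)\|w^o\|^2}.
\]
The last term is neglected in \cite{GJSS}. The analysis that follows does not depend on the form of the estimator.

\section{Performance Analysis}

\subsection{Error Dynamics}

Let $\wt_i=\mathrm{col}\{w^o-\bs{w}_{k,i}\}$, where $\mathrm{col}$ and $\mathrm{diag}$ always run over $k=1,\ldots,N$. We shall track
\[
m_i\triangleq\E\,\wt_i,\qquad P_i\triangleq\E\,\wt_i\wt_i^*.
\]
Put $\mc{A}=A\otimes I_M$, $\mc{M}=\mathrm{diag}\{\mu_kI_M\}$, $\mc{G}=\mc{A}^T\mc{M}$, and
\begin{align*}
\bs{H}_i&\triangleq\mathrm{diag}\{\ub_{k,i}^*\ub_{k,i}-p\sigma_{\xi,k}^2I_M\},\\
\bs{n}_i&\triangleq\mathrm{col}\{\ub_{k,i}^*(\bs{d}_k(i)-\ub_{k,i}w^o)+p\sigma_{\xi,k}^2w^o\},\\
\bs{\delta}_i&\triangleq\mathrm{col}\{p\,\bs{\Delta}_k(i)\bs{w}_{k,i}\},\qquad
\bs{\Delta}_k(i)\triangleq\sh_{\xi,k}^2(i)-\sigma_{\xi,k}^2.
\end{align*}
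Then \eqref{eq:alg1}--\eqref{eq:alg3} become
\begin{equation}\label{eq:err}
\wt_i=\mc{A}^T(\wt_{i-1}-\mc{M}\bs{z}_i),\qquad
\bs{z}_i\triangleq\bs{H}_i\wt_{i-1}+\bs{n}_i+\bs{\delta}_{i-1}.
\end{equation}
The pair $(\bs{H}_i,\bs{n}_i)$ is independent of $(\wt_{i-1},\bs{\delta}_{i-1})$. By \eqref{eq:moments}, $\E\,\bs{n}_i=0$ and
\[
\mc{H}\triangleq\E\,\bs{H}_i=(1-p)\,\mathrm{diag}\{R_{u,k}\},
\]
which is a diagonal matrix. We write $\mc{V}=\E\,\bs{n}_i\bs{n}_i^*$ and $\mc{Q}(X)=\E\,\bs{H}_iX\bs{H}_i$.

The indices $a,b$ will range over the $NM$ scalar coordinates. Let $\mu_{(a)}=\mc{M}(a,a)$, $h_a=\mu_{(a)}\mc{H}(a,a)$, and $\mu=\max_k\mu_k$. The data enter our bounds through three constants:
\[
\lambda\triangleq\min_a\mc{H}(a,a),\qquad
\kappa\triangleq\max_a\Big(\sum_b\sqrt{\E|\bs{H}_i(a,b)|^2}\Big)^2,\qquad
\nu\triangleq|\mc{V}|.
\]
Each is the worst value, over the agents, of a local quantity. Since $\bs{H}_i$ is Hermitian, the Cauchy--Schwarz inequality gives, for deterministic $X$ and $x$,
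\begin{equation}\label{eq:cs}
|\mc{Q}(X)|\le\kappa|X|,\qquad|\E\,\bs{H}_ix\bs{n}_i^*|\le\sqrt{\kappa\nu}\,|x|.
\end{equation}

\subsection{Long-Term Approximations}

The derivation in \cite[Sec.~IV]{GJSS} treats the variance estimate as follows for large $i$:
\begin{enumerate}
\item its mean is replaced by $\sigma_{\xi,k}^2$;
\item its second moment is replaced by $\sigma_{\xi,k}^4$;
\item it is factored out of expectations, as though it were independent of the current iterate.
\end{enumerate}
We need only a consequence of these rules.

\begin{assumption}\label{as:long}
Each $\bs{\delta}_i$ is square-integrable, and there are nonnegative numbers $\eta_i\to0$ such that, for large $i$,
\begin{align}
|\E\,\bs{\delta}_i|&\le\eta_i(1+|m_i|),\label{eq:lt1}\\
|\E\,\bs{\delta}_i\bs{\delta}_i^*|&\le\eta_i^2(1+|P_i|).\label{eq:lt2}
\end{align}
\end{assumption}

Indeed, every entry of $\bs{w}_{k,i}$ has mean at most $|w^o|+|m_i|$ in modulus, and root-mean-square value at most $|w^o|+|P_i|^{1/2}$. Rule 3 therefore gives \eqref{eq:lt1}--\eqref{eq:lt2} with
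\begin{equation}\label{eq:eta}
\eta_i=p(1+|w^o|)\max_k\big(\E\,\bs{\Delta}_k(i)^2\big)^{1/2},
\end{equation}
and rules 1 and 2, read as limits, give $\E\,\bs{\Delta}_k(i)^2\to0$. If the variances are known, then $\bs{\delta}_i=0$ and the assumption holds trivially. Under Assumption~\ref{as:long}, induction in \eqref{eq:err} shows that every $m_i$ and $P_i$ is finite.

\subsection{Mean Stability Analysis}

Taking expectations in \eqref{eq:err} gives
\begin{equation}\label{eq:mean}
m_i=\mc{A}^T\big[(I-\mc{M}\mc{H})m_{i-1}-\mc{M}\,\E\,\bs{\delta}_{i-1}\big].
\end{equation}
Multiplication by $\mc{A}^T$ forms convex combinations of entries, so it cannot increase $|\cdot|$. By \eqref{eq:lt1}, the sequence $x_i=|m_i|$ thus satisfies
\begin{equation}\label{eq:scalar}
x_i\le(\rho+o(1))\,x_{i-1}+o(1),\qquad i\to\infty,
\end{equation}
with $\rho=\max_a|1-h_a|$. A nonnegative sequence obeying \eqref{eq:scalar} with $\rho<1$ tends to zero. This proves the first part of the result.

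\begin{theorem}[Mean stability]\label{th:mean}
Under Assumptions~\ref{as:data}--\ref{as:long}, $\E\,\wt_i\to0$ whenever
\[
0<\mu_k<\frac{2}{(1-p)\lambda_{\max}(R_{u,k})},\qquad k=1,\ldots,N.
\]
Of Assumption~\ref{as:long}, only \eqref{eq:lt1} and the integrability of $\bs{\delta}_i$ are needed.
\end{theorem}

\subsection{Mean Variance Analysis}\label{sec:var}

From now on the step-sizes are small, in the sense that
\begin{equation}\label{eq:small}
\epsilon\triangleq\frac{\mu\kappa}{2\lambda}\le\frac14.
\end{equation}
Because $\kappa\ge\mc{H}(a,a)^2\ge\lambda\mc{H}(a,a)$, we have $0<h_a\le1/2$. In particular, $m_i\to0$ by Theorem~\ref{th:mean}.

\emph{The recursion.} Define
\[
\mc{L}(X)\triangleq\mc{A}^T(X-\mc{M}\mc{H}X-X\mc{H}\mc{M})\mc{A},\qquad W_i\triangleq\E\,\bs{\delta}_i\wt_i^*.
\]
Taking outer products in \eqref{eq:err} and using independence, we obtain the exact relations
\begin{align}
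P_i&=\mc{L}(P_{i-1})+\mc{G}\,(\E\,\bs{z}_i\bs{z}_i^*)\,\mc{G}^T-\mc{A}^T(\mc{M}W_{i-1}+W_{i-1}^*\mc{M})\mc{A},\label{eq:P}\\
\E\,\bs{z}_i\bs{z}_i^*&=\mc{V}+\mc{Q}(P_{i-1})+\E\,\bs{\delta}_{i-1}\bs{\delta}_{i-1}^*+C_i+C_i^*,\label{eq:zz}
\end{align}
where $C_i=W_{i-1}\mc{H}+\E\,\bs{H}_im_{i-1}\bs{n}_i^*$. By \eqref{eq:lt2} and Cauchy--Schwarz,
\begin{equation}\label{eq:W}
|W_i|\le\eta_i\sqrt{(1+|P_i|)\,|P_i|}.
\end{equation}
Since $\eta_i\to0$ and $m_i\to0$, it follows from \eqref{eq:cs}, \eqref{eq:lt2}, and \eqref{eq:W} that
\begin{equation}\label{eq:Prec}
P_i=\mc{L}(P_{i-1})+\mc{G}\big(\mc{V}+\mc{Q}(P_{i-1})\big)\mc{G}^T+o(1+|P_{i-1}|).
\end{equation}

\emph{The inequality.} Let $X$ and $U$ be any matrices of size $NM\times NM$. Each entry of $\mc{L}(X)+\mc{G}U\mc{G}^T$ is a convex combination of the numbers
\[
(1-h_a-h_b)\,X(a,b)+\mu_{(a)}\mu_{(b)}\,U(a,b),
\]
and $\mu_{(a)}\mu_{(b)}\le\frac{\mu}{2}(\mu_{(a)}+\mu_{(b)})\le\frac{\mu}{2\lambda}(h_a+h_b)$. Choose the number of largest modulus and put $c=h_a+h_b$. Then
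\begin{equation}\label{eq:key}
\boxed{\;|\mc{L}(X)+\mc{G}U\mc{G}^T|\le(1-c)\,|X|+c\,\frac{\mu}{2\lambda}\,|U|\quad\text{for some }c\in[c_0,1],\;}
\end{equation}
where $c_0=2\min_ah_a>0$. We apply this three times.

\emph{1) The steady state exists.} Take $U=\mc{Q}(X)$. By \eqref{eq:cs}, the linear map $X\mapsto\mc{L}(X)+\mc{G}\mc{Q}(X)\mc{G}^T$ is a contraction with factor $\rho=1-c_0(1-\epsilon)$. Hence there is a unique $P$ with
\begin{equation}\label{eq:exact}
P=\mc{L}(P)+\mc{G}\big(\mc{V}+\mc{Q}(P)\big)\mc{G}^T.
\end{equation}
Subtracting \eqref{eq:exact} from \eqref{eq:Prec} shows that $x_i=|P_i-P|$ obeys \eqref{eq:scalar}. Thus $P_i\to P$.

\emph{2) The truncated equation is solvable.} If $X=\mc{L}(X)+\mc{G}U\mc{G}^T$, then $c$ cancels from \eqref{eq:key}, leaving $|X|\le\frac{\mu}{2\lambda}|U|$. The case $U=0$ shows that $I-\mc{L}$ is injective, hence invertible. The case $U=\mc{V}$ then gives a unique $P^\circ$ with
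\begin{equation}\label{eq:trunc}
P^\circ=\mc{L}(P^\circ)+\mc{G}\mc{V}\mc{G}^T,\qquad|P^\circ|\le\frac{\mu\nu}{2\lambda}.
\end{equation}

\emph{3) The two solutions are close.} The difference $X=P-P^\circ$ solves the equation of step 2 with $U=\mc{Q}(P)$. Therefore $|X|\le\epsilon|P|\le\epsilon(|P^\circ|+|X|)$, so that
\begin{equation}\label{eq:close}
|P-P^\circ|\le\frac{\epsilon}{1-\epsilon}\,|P^\circ|\le\frac{\kappa\nu}{3\lambda^2}\,\mu^2.
\end{equation}

It remains to express $P^\circ$ in the notation of \cite{GJSS}. Let $w_e^o=\mathrm{col}\{w^o\}$, $\bs{R}_{e,i}=\mathrm{diag}\{\ub_{k,i}^*(\bs{u}_{k,i}-\bs{\xi}_{k,i})\bs{F}_{k,i}\}$, and $\mc{R}_e=\E\,\bs{R}_{e,i}$. The matrices used there are
\begin{align}
\mc{F}&\triangleq\mc{A}\otimes\mc{A}-\mc{A}\otimes\mc{H}\mc{M}\mc{A}-\mc{H}\mc{M}\mc{A}\otimes\mc{A},\\
\mc{Y}&\triangleq\mc{G}\,\mathrm{diag}\{\sigma_{v,k}^2R_{\bar u,k}\}\,\mc{G}^T,\\
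\mc{Z}&\triangleq\mc{G}\big[\E(\bs{R}_{e,i}w_e^ow_e^{o*}\bs{R}_{e,i}^*)-\mc{R}_ew_e^ow_e^{o*}\mc{R}_e^*\big]\mc{G}^T.\label{eq:Z}
\end{align}
Up to an additive constant, the zero-mean vector $\bs{n}_i$ is the sum of the uncorrelated vectors $\mathrm{col}\{\ub_{k,i}^*\bs{v}_k(i)\}$ and $\bs{R}_{e,i}w_e^o$. Hence $\mc{G}\mc{V}\mc{G}^T=\mc{Y}+\mc{Z}$. Also, $\vc\,\mc{L}(X)=\mc{F}^T\vc\,X$, and $\mc{L}$ commutes with transposition. So $I-\mc{F}$ is invertible, and \eqref{eq:trunc} gives, for every $\Sigma$,
\[
\mathrm{Tr}(\Sigma P^\circ)=[\vc(P^{\circ T})]^T\vc(\Sigma)=[\vc(\mc{Z}^T+\mc{Y}^T)]^T(I-\mc{F})^{-1}\vc(\Sigma).
\]
Since $\E\|\wt_i\|_\Sigma^2=\mathrm{Tr}(\Sigma P_i)\to\mathrm{Tr}(\Sigma P)$, the bound \eqref{eq:close} proves the second part of the result.

\begin{theorem}[Steady-state performance]\label{th:msd}
Under Assumptions~\ref{as:data}--\ref{as:long}, let $\mu\le\lambda/(2\kappa)$. Then $I-\mc{F}$ is invertible and, for every weighting matrix $\Sigma$, the following limit exists:
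\[
\lim_{i\to\infty}\E\|\wt_i\|_\Sigma^2=[\vc(\mc{Z}^T+\mc{Y}^T)]^T(I-\mc{F})^{-1}\vc(\Sigma)+r_\Sigma,\qquad
|r_\Sigma|\le\frac{\kappa\nu\mu^2}{3\lambda^2}\sum_{a,b}|\Sigma(a,b)|.
\]
In particular, let $\mc{I}_k$ have $I_M$ as its $k$th diagonal block and zeros elsewhere. Then $\mathrm{MSD}_k\triangleq\lim_i\E\|w^o-\bs{w}_{k,i}\|^2$ and its average over the agents satisfy
\begin{align}
\mathrm{MSD}_k&=[\vc(\mc{Z}^T+\mc{Y}^T)]^T(I-\mc{F})^{-1}\vc(\mc{I}_k)+r_k,\label{eq:msdk}\\
\mathrm{MSD}^{\mathrm{network}}&=\frac1N[\vc(\mc{Z}^T+\mc{Y}^T)]^T(I-\mc{F})^{-1}\vc(I_{NM})+r,\label{eq:msdn}
\end{align}
where $|r_k|$ and $|r|$ are at most $M\kappa\nu\mu^2/(3\lambda^2)$.
\end{theorem}

\begin{remark}
The remainder is of smaller order than the MSD if every $\sigma_{v,k}^2$ is positive and the ratios of the step-sizes are bounded. To see this, put $\mc{B}=\mc{A}^T(I-\mc{M}\mc{H})$ and $\gamma=\lambda\min_k\sigma_{v,k}^2$. In the semidefinite order, $\mc{V}\ge\gamma I$ and $\mc{Q}(P)\ge\mc{H}P\mc{H}$. Thus \eqref{eq:exact} gives $P\ge\mc{B}P\mc{B}^T+\gamma\mc{G}\mc{G}^T$, and so $P\ge\gamma\sum_{j\ge0}\mc{B}^j\mc{G}(\mc{B}^j\mc{G})^T$. Each row of $\mc{B}^j\mc{G}$ has sum at least $(1-\max_ah_a)^j\min_\ell\mu_\ell$, and $h_a\le\mu\sqrt\kappa$. By Cauchy--Schwarz, $\mathrm{MSD}_k\ge\gamma\min_\ell\mu_\ell^2/(2N\mu\sqrt\kappa)$.
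\end{remark}

\subsection{Inexact Long-Term Approximations}

The proof of the result of \cite{GJSS} is now complete. An estimator with constant gains, however, retains some error, so we also examine what happens when $\eta_i$ is merely small. Keep $\bs{\delta}_i$ square-integrable, drop \eqref{eq:lt1}, and suppose that \eqref{eq:lt2} holds for large $i$ with $\eta_i=\eta$. By \eqref{eq:eta}, this covers the case where rules 1 and 2 hold up to a tolerance. It also holds, without rule 3, if $p(1+|w^o|)|\bs{\Delta}_k(i)|\le\eta$ almost surely for all $k$ and all large $i$. In this subsection, implied constants and smallness conditions depend only on $\lambda,\kappa,\nu$.

We use the following fact. Suppose that
\begin{equation}\label{eq:dyn}
x_i\le(1-c_i)x_{i-1}+c_it_i,\qquad c_i\in[c_0/2,1].
\end{equation}
If $t_i\le x_{i-1}/2+\beta$ for large $i$, then $x_i-2\beta\le(1-c_i/2)(x_{i-1}-2\beta)$, and so $\limsup x_i\le2\beta$.

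Entry $(a,b)$ of $\mc{M}W+W^*\mc{M}$ has modulus at most $(h_a+h_b)|W|/\lambda$. The argument for \eqref{eq:key}, applied to \eqref{eq:P}, therefore gives \eqref{eq:dyn} with
\begin{equation}\label{eq:t}
x_i=|P_i|,\qquad t_i=\frac{\mu}{2\lambda}|U_i|+\frac1\lambda|W_{i-1}|,\qquad U_i=\E\,\bs{z}_i\bs{z}_i^*.
\end{equation}
From \eqref{eq:zz} and $|m_i|^2\le|P_i|$ we get $|U_i|=O(1+|P_{i-1}|)$. From \eqref{eq:W},
\[
|W_i|\le\eta|P_i|+\eta|P_i|^{1/2}\le(\eta+\lambda/4)|P_i|+\eta^2/\lambda.
\]
For small $\mu$ and $\eta$, it follows that $t_i\le x_{i-1}/2+O(\mu+\eta^2)$. Hence, for large $i$,
\[
|P_i|=O(\mu+\eta^2),\qquad|W_i|=O(\eta\sqrt\mu+\eta^2),\qquad|\E\,\bs{\delta}_i|^2\le|\E\,\bs{\delta}_i\bs{\delta}_i^*|=O(\eta^2).
\]
Next, \eqref{eq:mean} gives \eqref{eq:dyn} with $x_i=|m_i|$ and $t_i=|\E\,\bs{\delta}_{i-1}|/\lambda$, so $\limsup|m_i|=O(\eta)$. Finally, subtract \eqref{eq:trunc} from \eqref{eq:P}. This gives \eqref{eq:dyn} with $x_i=|P_i-P^\circ|$ and with $t_i$ as in \eqref{eq:t} for $U_i=\E\,\bs{z}_i\bs{z}_i^*-\mc{V}$. By \eqref{eq:zz}, now $|U_i|=O(\mu+\eta)$ for large $i$, so $t_i=O(\mu^2+\eta\sqrt\mu+\eta^2)$. We have proved the following.

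\begin{theorem}[Inexact variance estimates]\label{th:robust}
Under Assumptions~\ref{as:data} and~\ref{as:diag}, let each $\bs{\delta}_i$ be square-integrable and let \eqref{eq:lt2} hold with $\eta_i=\eta$ for large $i$. If $\mu$ and $\eta$ are sufficiently small, then
\[
\limsup_{i\to\infty}|m_i|=O(\eta),\qquad
\limsup_{i\to\infty}|P_i-P^\circ|=O(\mu^2+\eta\sqrt\mu+\eta^2).
\]
\end{theorem}

The expressions in \eqref{eq:msdk}--\eqref{eq:msdn} thus give the long-term mean-square errors to within $o(\mu)$ whenever $\eta=o(\sqrt\mu)$.

\section{Examples}

In both examples $N=M=1$, the data are real, and we omit the index $k$.

\subsection{Known Variance}

Here $\mc{L}(X)=(1-2\mu\lambda)X$, $\mc{Q}(X)=\kappa X$, and $\mc{V}=\nu$. Equations \eqref{eq:trunc} and \eqref{eq:exact} give
\[
P^\circ=\frac{\mu\nu}{2\lambda},\qquad P=\frac{P^\circ}{1-\epsilon}.
\]
The first inequality in \eqref{eq:close} is therefore an equality, and so is the second when $\epsilon=1/4$. For $\nu>0$, the remainder in Theorem~\ref{th:msd} has order exactly $\mu^2$.

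\subsection{Estimated Variance}\label{sec:counter}

We now show that Assumption~\ref{as:long} cannot be deleted from Theorems~\ref{th:mean} and~\ref{th:msd} when the estimator is \eqref{eq:f1}--\eqref{eq:f4}. Let $\widehat p=p\in(0,1/2)$, let $\bs{u}_i$ and $\bs{\xi}_i$ be uniform on $\{-1,1\}$, and let $\bs{v}(i)$ be Gaussian with any positive variance. Take any $\mu>0$, and initial values $\bs{w}_0\ne0$ and $\sh_e(0)\ge0$. Write $\bs{s}_j=\sh_\xi^2(j)$. Since $\ub_j^2=1$, the sequence $\widehat{\bs{R}}(j)$ is deterministic, and \eqref{eq:alg2} gives
\begin{align}
\bs{w}_j&=(1-\mu+\mu p\,\bs{s}_{j-1})\bs{w}_{j-1}+\mu\,\ub_j\bs{d}(j),\label{eq:ex1}\\
\mu^2\bs{e}(j)^2&=\big(\bs{w}_j-(1+\mu p\,\bs{s}_{j-1})\bs{w}_{j-1}\big)^2.\label{eq:ex2}
\end{align}
The term $\ub_j\bs{d}(j)$ is independent of the past. Being a Gaussian mixture, it has a positive continuous density. In particular, every $\bs{w}_j$ is almost surely nonzero, so the algorithm is well defined.

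Fix $i\ge1$, condition on the data up to time $i-1$, and denote the values of $(\bs{w}_i,\bs{w}_{i+1})$ by $(x,y)$. By \eqref{eq:ex2} and \eqref{eq:f2}--\eqref{eq:f4}, $\bs{s}_i$ is a continuous function of $x$. By \eqref{eq:ex1}, the pair $(x,y)$ then has a positive continuous density.

Consider the region $0<x\le x_0$, $1\le y\le2$. If $x_0$ is small, \eqref{eq:ex2} gives $\mu^2\bs{e}(i+1)^2\ge1/4$ there, and hence $\sh_e(i+1)\ge\alpha_2/(4\mu^2)$. The denominator of $\bs{g}(i+1)$ is $p(1-2p)x^2$. Thus, on this region,
\[
\bs{s}_{i+1}\ge K_1x^{-2}-K_2,\qquad|\bs{w}_{i+2}|\ge K_3x^{-2}-K_4-\mu|\bs{d}(i+2)|,
\]
with positive constants $K_1,\ldots,K_4$ that may depend on the conditioning. The density is bounded away from zero on the region, and $x^{-2}$ is not integrable at zero. Consequently,
\[
\E|\bs{w}_j|=\infty\qquad\text{for every }j\ge3.
\]
The mean error does not exist and the mean-square error is infinite, however small the step-size and the gains are. The same argument applies if $\bs{g}$ is replaced by $\max\{\bs{g},0\}$, as suggested in \cite{GJSS}. The divergence comes from visits of the iterate to a neighborhood of zero. These can be very rare, so the example does not conflict with the simulations reported there.

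\section{Conclusions}

We proved the mean stability condition and the MSD formulas for mATC by following the largest entry of the first two moments of the error. The argument holds for every left-stochastic combination matrix and gives a remainder of sharp order. It covers known variances, and estimated variances under the long-term approximations of \cite{GJSS}, whether exact or within a tolerance. We leave open whether a safeguarded form of the estimator \eqref{eq:f1}--\eqref{eq:f4} meets the hypothesis of Theorem~\ref{th:robust} with $\eta=o(\sqrt\mu)$.

\end{document}
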